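# The Sensitivity of Sample Halfspace Depth Scale Curves: A Sharp Lower Bound at Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale curve of a distribution $F$ on $\mathbb R^d$ records the volumes of its depth-based central regions. Wang and Serfling showed that at elliptical $F$ its influence function is a step function with finite gross error sensitivity $\gamma^*$. We determine how nearly a sample scale curve can achieve this bound. We use halfspace depth, assume a positive continuous density with twice continuously differentiable halfspace probabilities, and let $n\to\infty$ with $d\ge2$ fixed. Let $\theta$ be the density of the depth distribution at the level considered. Suppose that $F$ is elliptical, that $\theta/d$ is large enough, and that $0\le m\le d\theta$. Then every version of the sample curve that respects the depth ranking to within $m$ observations can, with probability bounded below, be moved by order $\gamma^*\min\{\sqrt{d\theta},\,d\theta/m\}/n$ per outlier by a fixed number of coincident outliers. A smoothed version shows that this order is sharp. At the normal distribution $\theta=e^{d/2+O(\sqrt d)}$, so every rule for breaking ties or interpolating between contours exceeds $\gamma^*$ by a factor exponential in $d$. For the plug-in version we also obtain, without ellipticity, the limit law of the sensitivity curve.

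*AMS Subject Classification:* Primary 62G35; Secondary 62H05, 60D05.

*Key words and phrases:* robustness; halfspace depth; generalized quantiles; scale curve; sensitivity curve; lower bounds.

## 1 Introduction

A depth function turns a multivariate distribution into a nested family of central regions. Plotting the volume of these regions against their probability gives the *scale curve* of Liu, Parelius and Singh [12], which Serfling [15] represented as a generalized quantile function in the sense of Einmahl and Mason [7]. Wang and Serfling [16] computed the influence functions (IF's) of such curves and found them bounded, like those of univariate quantiles. See also Romanazzi [13] for the IF of halfspace depth and Chen and Tyler [5] for that of Tukey's median.

An IF is a derivative taken at the population. In practice it is read as the effect of one outlier on a sample, multiplied by $n$. Croux [6] showed that this reading fails for the univariate median, whose sensitivity curve does not converge to the IF, and Knight [11] announced nondegenerate limits for regression quantiles. These are the closest antecedents of the present work. Our purpose is to find how far the bounds of [16] carry over to samples when the statistician may choose the version of the sample curve.

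Available results on sample depth regions [3], [9] concern fluctuations of order about $n^{-1/2}$. The uniform linear approximation of directional quantiles has error about $n^{-3/4}$ [1]. Neither resolves the effect of one observation. Trade-offs between stability and accuracy, and sensitivity to several outliers, are studied for other problems in [4] and [10].

We now give the setting. Let $d\ge2$, let $D(x,F)$ be the halfspace depth, and write $H(u,t)=\{z:u\cdot z\ge t\}$. Throughout we assume

**Condition A.**

(i) $F$ has a continuous, everywhere positive density $f$, and

(ii) $F(H(u,t))$ is twice continuously differentiable in $(u,t)$ for $u\ne0$.

This covers the normal and $t$ distributions and their finite mixtures (see the Appendix). The depth contours are not assumed smooth.

Fix $p\in(0,1)$ and let $K=\{x:D(x,F)\ge\alpha\}$ be the central region of probability $p$. The generalized quantile is $\lambda(K)$, where $\lambda$ is a measure with a continuous positive density $\omega$. The scale curve is the case $\omega\equiv1$.

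Define $q(u)$ by $F(H(u,q(u)))=\alpha$, and for unit $u$ let $g(u)$ be the density of $u\cdot X$ at $q(u)$. Then $K=\{x:u\cdot x\le q(u)\text{ for all }u\}$. Almost every $x\in\partial K$ has a unique outer unit normal $\nu_x$. Let $\mu$ be the measure on $\partial K$ with density $1/g(\nu_x)$ with respect to surface area, and put
$$S_y=\{x\in\partial K:\nu_x\cdot(y-x)>0\},$$
$$b=\int\omega\,d\mu,\qquad b_y=\int_{S_y}\omega\,d\mu,\qquad \theta=\int f\,d\mu,\qquad\theta_y=\int_{S_y}f\,d\mu .$$
Thus $\theta$ is the density of $D(X,F)$ at $\alpha$. In this notation the formula of [16, Theorem 3.1] reads
$$IF(y)=b_y-\frac b\theta\big(\theta_y+1-p-\mathbf 1\{y\notin K\}\big).\tag{1}$$
For the scale curve at an elliptical $F$, this is the step function $(p-\mathbf 1\{y\in K\})\,b/\theta$, with gross error sensitivity
$$\gamma^*=\max\{p,1-p\}\,b/\theta .$$

Let $X_1,\dots,X_n$ be a sample from $F$, and let $T$ be a statistic defined on data sets of every size. The difference quotient defining the IF, evaluated at the sample with $s$ added copies of $y$, is
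$$SC_{n,s}(y)=\frac{n+s}{s}\big[T(X_1,\dots,X_n,y,\dots,y)-T(X_1,\dots,X_n)\big].$$
For $s=1$ this is Tukey's sensitivity curve. The sample counterpart of $\gamma^*$ is
$$\gamma_{n,s}(T)=\sup_y|SC_{n,s}(y)|.$$
Probabilities involving it are inner in lower bounds and outer in upper bounds.

Sample depths are tied, so usually no sample depth region contains exactly $np$ observations. One must round, break ties, interpolate or smooth. To treat such choices together, we say that $T$ has *tolerance* $m\ge0$ if it satisfies

**Condition B($m$).** For every data set, of any size $n$, and each of its depth regions $R$,

(i) $T\ge\operatorname{vol}(R)$ if $R$ contains fewer than $np-m$ of the data, and

(ii) $T\le\operatorname{vol}(R)$ if $R$ contains more than $np+m$ of the data.

The plug-in scale curve has tolerance 0, as does any rule choosing a value between the volumes of the two regions that bracket content $p$. Continuity and equivariance are not required. We make no claim about the convex hull version used in [12], whose regions need not be nested with the depth regions.

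Our main result, Theorems 3.2 and 3.3, concerns elliptical $F$ with $\theta/d$ large and $m\le d\theta$. It says that, as $n\to\infty$, the best sensitivity attainable with tolerance $m$, against the least favorable fixed $s$, has exact order
$$\rho(m)\,\gamma^*,\qquad \rho(m)=\min\{\sqrt{d\theta},\ d\theta/m\}.\tag{2}$$
The constants do not depend on $F$, $d$, $p$ or $m$. For $m=0$ a single outlier yields the lower bound. A tolerance of order $d\theta$ is necessary and sufficient to come within a constant factor of $\gamma^*$.

The mechanism is as follows. An outlier raises the depth by one count over a cap of the contour. The resulting change in volume depends on the *area* of the cap, while the compensating change of level depends on the *number of tied observations* in it. The outlier can be placed where these two disagree. Section 2 establishes the needed facts about (a) volumes between consecutive contours and (b) ties at the sample depth quantile. Section 3 treats the plug-in version and then proves (2).

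**Example** *The normal distribution.* With $R^2$ the $p$th quantile of $\chi^2_d$,
$$\theta=\frac{\sqrt{2\pi}\,R^{d-1}}{2^{d/2-1}\Gamma(d/2)}=e^{d/2+O(\sqrt d)} .$$
For $p=1/2$ this is about $3$, $13$, $150$ and $22{,}000$ in dimensions $2$, $5$, $10$ and $20$.

Take $p=1/2$ and $n$ large and even. The IF predicts that a distant outlier raises the scale curve by $\gamma^*/n$. By Theorem 3.1, it actually moves the plug-in curve by about $\theta\gamma^*/n$, upward or downward with nearly equal probabilities. For large $d$, the best rule of tolerance 0 reduces the factor $\theta$ to order $\sqrt{d\theta}=e^{d/4+O(\sqrt d)}$, and no further. □

## 2 Sample depth at the scale $1/n$

Place the origin in the interior of $K$, at the center if $F$ is elliptical. The function $q$ is positive, homogeneous of degree one and $C^2$ away from 0, and $g$ is positive and continuous. For $z\neq0$ let $\hat z$ be the radial projection of $z$ onto $\partial K$, and put $[B]=\{z:\hat z\in B\}$.

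Write $\ell=\log n$. An event holds *overwhelmingly* if its probability is $1-O(n^{-A})$ for every $A$. An error is overwhelmingly $o(1)$ if, for each $\varepsilon>0$, it is overwhelmingly at most $\varepsilon$. A *window* is a set of integers of the form $\{k:|k-n\alpha|\le Cn^{2/3}\}$. In this section, constants may depend on $F$, $p$ and the window, and $n$ is large.

For a finite configuration of points with counting measure $N$, let $q_k(u)$ be the $k$th largest projection on the unit vector $u$. Put
$$M(z)=\min_u N(H(u,u\cdot z)),\qquad K_k=\{M\ge k\}=\{z:u\cdot z\le q_k(u)\text{ for all }u\}.$$
For the sample, let $t_n=n(1-p)$ and let $\kappa$ be the $\lceil t_n\rceil$th smallest of the $M(X_i)$. The plug-in generalized quantile is $\lambda(K_\kappa)$. A superscript $y$ indicates that $s$ copies of $y$ have been added.

Both the sample and a Poisson process of intensity $nF$ overwhelmingly satisfy
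$$|N(S)-nF(S)|\le C\big(\ell\sqrt{N(S)}+\ell^2\big)\tag{3}$$
for all intersections $S$ of at most three open or closed halfspaces (see the Appendix). Call a configuration *regular* if $|N(H)-nF(H)|\le n^{2/3}$ for all halfspaces $H$. On the event (3) the configuration is regular, and it remains so after any $\sqrt n$ points are added or removed.

Call $H(u,t)$, with $|u|=1$, *shallow* if $t\ge q(u)-n^{-1/5}$. Define the collar
$$\mathcal A_n=\{rx:x\in\partial K,\ |r-1|\le n^{-1/4}\}.$$
Part (i) below is a quantitative form of the strict convexity of floating bodies [14].

**Lemma 2.1**

(i) *Let $n^{-1/5}\le\delta\le1$. Two points of a shallow halfspace that lie within $\delta$ of $K$ are at most $C\sqrt\delta$ apart.*

(ii) *For a regular configuration and $k$ in a window, $q_k=q+O(n^{-1/3})$ uniformly and $\partial K_k\subset\mathcal A_n$. For $z\in\mathcal A_n$, every halfspace attaining $M(z)$ is shallow.*

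(iii) *For fixed $h$, the $(\lceil t_n\rceil+h)$th smallest $M(X_i)$ overwhelmingly lies in a suitable window.*

**Proof.** (i) Let $u$ be the normal of the halfspace and $x_0=\nabla q(u)$. Homogeneity and Taylor's formula give $q(u)=u\cdot x_0$ and $q(v)\le v\cdot x_0+C|v-u|^2$ for $|v-u|\le1/2$. If $z$ is one of the two points, then $v\cdot z\le q(v)+2\delta$ and $u\cdot(z-x_0)\ge-\delta$. Taking $v=u+c(z-x_0)$ with $c$ small yields $(c-Cc^2)|z-x_0|^2\le3\delta$.

(ii) Regularity gives $|F(H(u,q_k(u)))-k/n|\le n^{-1/3}$, from which the first two claims follow. For $z\in\mathcal A_n$, choose $u$ with $u\cdot\hat z=q(u)$. This shows that $M(z)\le n(\alpha+Cn^{-1/4})$. A halfspace that is not shallow contains at least $n(\alpha+cn^{-1/5})$ points.

(iii) Changing $\alpha$ to a nearby $\beta$ moves every $q(u)$ in the same direction by at least $c|\beta-\alpha|$. It therefore changes $F(K)$ by at least $c'|\beta-\alpha|$. Apply Hoeffding's inequality to the numbers of observations in the two population regions with $\beta=\alpha\pm Cn^{-1/3}$, and use $|M/n-D|\le n^{-1/3}$. ■

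**Lemma 2.2** *Fix $s$, $y\notin\partial K$ and $\varepsilon>0$. There are Borel sets $B^-\subset S_y\subset B^+$, up to $\mu$-null sets, with $\mu(B^+\setminus B^-)<\varepsilon$, such that for large $n$*
$$M(z)+s\mathbf 1\{\hat z\in B^-\}\le M^y(z)\le M(z)+s\mathbf 1\{\hat z\in B^+\},\qquad z\in\mathcal A_n,\tag{4}$$
*whenever both configurations are regular. If $F$ is spherical, this holds uniformly over all $y\in\mathbb R^d$, with $B^\pm$ spherical caps.*

**Proof.** For $\delta>0$ let $U_\delta(x)$ be the set of unit $u$ with $u\cdot x\ge q(u)-\delta$. It decreases to $\{\nu_x\}$ as $\delta\downarrow0$, for almost every $x\in\partial K$. Let $B^-$ consist of the $x$ with $u\cdot(y-x)>\delta$ for all $u\in U_\delta(x)$. Let $B^+$ consist of those with $u\cdot(y-x)\ge-\delta$ for some $u\in U_\delta(x)$.

For large $n$, a shallow halfspace with $z\in\mathcal A_n$ on its boundary contains $y$ if $\hat z\in B^-$ and omits $y$ if $\hat z\notin B^+$. Lemma 2.1(ii) then gives (4).

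To make $\mu(B^+\setminus B^-)$ small, it suffices that $\{x:\nu_x\cdot(y-x)=0\}$ be null. At such an $x$, the function $q(v)-v\cdot x$ is minimized at $v=\nu_x$, so $x=\nabla q(\nu_x)$. Hence $\nu_x$ is a zero of $u\cdot y-q(u)$ at which the gradient $y-x$ is nonzero and tangent to the sphere. Such zeros form a null set, and so does their image under the Lipschitz map $\nabla q$.

In the spherical case $K$ is a ball, of radius $R$, say. The halfspaces in question are $H(u,t)$ with $u=\hat z/R+o(1)$ and $t=R+o(1)$. They omit $y$ if $|y|<R/2$. Otherwise they contain $y$ according as the cosine of the angle between $y$ and $\hat z$ exceeds a threshold $R/|y|+o(1)$, while $S_y$ is the cap with threshold $R/|y|$. ■

### 2.1 Volumes between consecutive contours

On the line, the gaps between order statistics remain random in the limit. For $d\ge2$ this randomness averages out along the contour. The proof uses the sprinkling device familiar from percolation.

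**Proposition 2.1** *For every continuous $\omega$ and Borel $B\subset\partial K$, overwhelmingly and uniformly over $k$ in a window,*
$$n\int_{(K_k\setminus K_{k+1})\cap[B]}\omega(z)\,dz=\int_B\omega\,d\mu+o(1).$$

**Proof.** A Poisson process of intensity $nF$ has exactly $n$ points with probability at least $c/\sqrt n$. We may therefore work with that process.

(i) *Spacings.* For $x\in\partial K$ put
$$r_k(x)=\max\{r:rx\in K_k\}=\min_{u\cdot x>0}\frac{q_k(u)}{u\cdot x},\qquad e_k=n(r_k-r_{k+1}).$$
Let $\sigma$ have density $\nu_x\cdot x$ with respect to surface area, so that $dz=r^{d-1}dr\,d\sigma(x)$ for $z=rx$. Let $w=d\mu/d\sigma=1/(g(\nu_x)\,\nu_x\cdot x)$.

The slab between $q_{k+j}(u)$ and $q_k(u)$ contains $j+O(d)$ points. By (3),
$$n\,(g(u)+o(1))\,(q_k(u)-q_{k+j}(u))=j+O(\ell\sqrt j+\ell^2).$$
The difference $r_k(x)-r_{k+j}(x)$ lies between the values of $(q_k(u)-q_{k+j}(u))/(u\cdot x)$ at the minimizers for $k$ and for $k+j$. Both minimizers belong to $U_{n^{-1/5}}(x)$. Taking $j=1$ and $j=J=\lceil\ell^3\rceil$, we obtain overwhelmingly, throughout any window,
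$$0\le e_k(x)\le C\ell^2,\qquad\Big|\frac1J\sum_{i=0}^{J-1}e_{k+i}(x)-w(x)\Big|\le\epsilon_n(x).\tag{5}$$
Here $\epsilon_n$ is nonrandom, uniformly bounded, and tends to 0 almost everywhere.

It now suffices to prove that $\int\psi e_k\,d\sigma=\int\psi\,d\mu+o(1)$ overwhelmingly, for each Borel $\psi$ with $|\psi|\le1$.

(ii) *Points that act on one cell only.* Let $\delta=\ell^{-12}$. Choose a maximal $\delta$-separated set $\{x_i\}\subset\partial K$, and partition $\partial K$ into cells $P_i$ lying within $\delta$ of $x_i$. Let $R_i$ be the ball of radius $\delta$ about $(1+C_1\delta)x_i$.

Consider a shallow halfspace whose boundary passes through a point of $\mathcal A_n\cap[P_i]$. Its normal satisfies $u\cdot x_i\ge c$, so it contains $R_i$ if $C_1$ is large. By Lemma 2.1(i) it misses $R_j$ whenever $|x_i-x_j|\ge C_2\sqrt\delta$.

Color the cells greedily with $O(\delta^{-(d-1)/2})$ colors so that centers of the same color are at least $C_2\sqrt\delta$ apart. Each color has $O(\delta^{-(d-1)/2})$ cells.

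Fix a color. Split the Poisson process into independent parts: for each cell of that color, a process of intensity $\ell^{12}F(\cdot\mid R_i)$ having $Z_i$ points, and a remainder. This is possible because $nF(R_i)\ge cn\delta^d\gg\ell^{12}$. Mark quantities computed from the remainder by a superscript 0.

Overwhelmingly, all $Z_i\le2\ell^{12}$ and both configurations are regular. Lemma 2.1(ii) then gives $M=M^0+Z_i$ on $\mathcal A_n\cap[P_i]$, and so
$$e_k=e^0_{k-Z_i}\quad\text{on }P_i .$$
In particular, $e^0$ overwhelmingly satisfies (5) on these cells throughout a larger window. Condition on a remainder with this property.

(iii) *Concentration.* The variables
$$Y_i=\int_{P_i}\psi\,e^0_{k-\min\{Z_i,\lfloor2\ell^{12}\rfloor\}}\,d\sigma$$
are independent and bounded by $C\ell^2\delta^{d-1}$. Shifting a Poisson variable of mean $\ell^{12}$ by at most $J$ changes its law by $O(J\ell^{-6})$ in total variation. Averaging over $J$ consecutive shifts and using (5), we get
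$$\Big|EY_i-\int_{P_i}\psi\,d\mu\Big|\le\int_{P_i}(\epsilon_n+C/\ell)\,d\sigma .$$
These errors sum to $o(1)$ over all cells of all colors. By Hoeffding's inequality,
$$P\Big(\Big|\sum_i(Y_i-EY_i)\Big|>\varepsilon\delta^{(d-1)/2}\Big)\le2\exp\big(-c\varepsilon^2\delta^{-(d-1)/2}\ell^{-4}\big)\le2e^{-c\varepsilon^2\ell^2},$$
where the last step uses $d\ge2$. A union bound over colors and levels completes the proof. ■

Combining this with (4), we obtain for fixed $s$, $j$ and $y\notin\partial K$, overwhelmingly and uniformly over a window,
$$n\big[\lambda(K^y_{k+j})-\lambda(K_k)\big]=sb_y-jb+o(1).\tag{6}$$
For spherical $F$, (6) is uniform over $y\in\mathbb R^d$, because finitely many caps bracket all caps to any given accuracy.

### 2.2 Ties at the sample depth quantile

Let $\xi_k$ be the point process on $\partial K$ formed by the $\hat X_i$ with $M(X_i)=k$. Put
$$W_n=\#\{i:M(X_i)\le\kappa\}-\lceil t_n\rceil .$$
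To describe the limit, take independent Poisson processes $\Pi_j$, $j\in\mathbb Z$, on $\partial K$ with intensity $f\,d\mu$. Add to $\Pi_0$ one independent point with law $f\,d\mu/\theta$. Given these processes, let $W$ be uniform on $\{0,\dots,|\Pi_0|-1\}$, where $|\Pi_j|$ is the number of points.

**Proposition 2.2** *$(W_n,(\xi_{\kappa+j})_j)$ converges in law to $(W,(\Pi_j)_j)$, in the sense of joint convergence of $W_n$ and any finitely many counts of Borel sets.*

**Proof.** We expose the sample from the outside in, using a stopping set argument of the kind standard for random convex hulls. The sample is almost surely in general position.

(i) *A Markov property.* We have $M(X_i)\le k$ if and only if $X_i\notin\operatorname{int}K_k$. Indeed, if $u\cdot X_i<q_k(u)$ for all $u$, every halfspace through $X_i$ contains $k$ other observations. If $u\cdot X_i\ge q_k(u)$ for some $u$, a small tilt about $X_i$ removes the other boundary observations and leaves at most $k$ in all.

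Call these observations *exposed at level $k$*. Let $c_k$ be their number and $\mathcal F_k$ the $\sigma$-field generated by their indices and positions. The exposed points determine $q_1,\dots,q_k$, and moving the other points within $\operatorname{int}K_k$ changes none of these functions. Thus $(\mathcal F_k)$ is a filtration. Given $\mathcal F_k$, the unexposed points are independent with law $F(\cdot\mid K_k)$.

(ii) *One step.* Let $K_k'\subset K_{k+1}$ be the region of level $k+1$ computed from the exposed points alone. Call an unexposed point a *candidate* if it lies outside $\operatorname{int}K'_k$. Only candidates can be newly exposed at level $k+1$. Conversely, if no point is newly exposed, then $K_{k+1}=K_k'$ and there are no candidates.

The next three estimates hold overwhelmingly throughout a window.

First, $K_{k+J}\subset K'_k$. The open slab between $q_{k+J}(u)$ and $q_k(u)$ has width at least $cJ/n$. Its intersection with a halfspace $H(v,C)$, where $v\perp u$ and $C$ is large, lies outside $K_k$ and has probability at least $c'J/n$. By (3) this intersection contains an observation, necessarily an exposed one. So the $(k+1)$th largest exposed projection exceeds $q_{k+J}(u)$.

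Second, there are at most $\ell^4$ candidates. Indeed $(n-c_k)/F(K_k)=n(1+o(1))$, so by the first estimate and (5) their number is conditionally binomial with mean $O(\ell^3)$.

Third, $F(K_{k+1}\setminus K'_k)=o(1/n)$. Every $z\in K_k\setminus K'_k$ lies on the boundary of a shallow halfspace that misses $K_k'$ and contains at most $k$ exposed points. If $z\in K_{k+1}$, this halfspace also contains a candidate, which is within $Cn^{-1/10}$ of $z$ by Lemma 2.1(i). Hence
$$F(K_{k+1}\setminus K'_k)\le C\ell^7n^{-1-(d-1)/10}.$$
The same halfspace shows that a candidate has $M(X_i)=k+1$ unless another candidate lies within $Cn^{-1/10}$ of it.

By the third estimate and Proposition 2.1 with $\omega=f$, the projected candidates form, conditionally, a binomial process whose mean on each $B$ is $\int_Bf\,d\mu+o(1)$. Since $\mu$ has no atoms, the probability of a close pair tends to 0. The estimates are uniform over the window, so they apply at any stopping level $\tau$ that lies in it with probability tending to 1. Iterating, given $\mathcal F_\tau$, any fixed number of the processes $\xi_{\tau+1},\xi_{\tau+2},\dots$ are asymptotically independent Poisson with intensity $f\,d\mu$.

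(iii) *Renewal.* Fix a large integer $h$ and let $\tau=\min\{k:c_k\ge\lceil t_n\rceil-h\}$. By Lemma 2.1(iii), step (ii) applies to $\tau$.

A binomial variable $Z$ with mean at most $2\theta$ satisfies $P(Z\ge j+1)\le P(Z\ge1)(2\theta)^j/j!$, as one sees by conditioning on its first success. So whenever the conditional mean number of candidates is at most $2\theta$,
$$P(c_{k+1}-c_k\ge j+1\mid\mathcal F_k)\le\frac{(2\theta)^j}{j!}\,P(c_{k+1}>c_k\mid\mathcal F_k).$$
The sequence $c_k$ leaves each value at most once. Summing over $k$ and over the value left, the probability that $c_\tau$ overshoots $\lceil t_n\rceil-h$ by $v$ or more is at most
$$\sum_{j\ge v}\frac{(2\theta)^j}{j!}+o(1).$$

Hence the remaining distance $\lceil t_n\rceil-c_\tau$ tends to infinity in probability as $n\to\infty$ and then $h\to\infty$. By (ii), this distance is crossed in the limit by a random walk with Poisson($\theta$) steps. By the renewal theorem, the crossing step is asymptotically size-biased, its overshoot is uniform, and the neighboring steps are independent and unbiased. A size-biased Poisson variable is one plus a Poisson variable. Given the counts, the positions are independent with law $f\,d\mu/\theta$. ■

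We shall write $\Gamma_j$ for the limit of $c_{\kappa+j}-\lceil t_n\rceil$. Thus $\Gamma_0=W$ and $\Gamma_j-\Gamma_{j-1}=|\Pi_j|$.

## 3 The sensitivity of sample generalized quantiles

We begin with the plug-in statistic $T=\lambda(K_\kappa)$, for which no symmetry is needed. Let $\iota_n=\lceil t_{n+1}\rceil-\lceil t_n\rceil\in\{0,1\}$.

**Theorem 3.1** *Assume Condition A, let $T=\lambda(K_\kappa)$, and fix $y\notin\partial K$.*

(i) *Along the $n$ with $\iota_n=\iota$, $SC_{n,1}(y)$ converges in law to $b_y-b\Delta$, where $\Delta$ is integer-valued with the following distribution. Here $\beta=(1-e^{-\theta})/\theta$ and $j\ge1$.*

- *If $\iota=\mathbf 1\{y\notin K\}$, then $\Delta$ is Bernoulli with mean $\theta_y/\theta$.*
- *If $\iota=1$ and $y\in K$, then $\Delta\ge0$ and $P(\Delta\ge j)=\beta e^{-(j-1)\theta}$.*
- *If $\iota=0$ and $y\notin K$, then $\Delta\le1$, $P(\Delta=1)=(\theta_y-1+e^{-\theta_y})/\theta$, and $P(\Delta\le-j)=\beta e^{-(j-1)\theta-\theta_y}$.*

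(ii) *Almost surely, $\liminf_n|SC_{n,1}(y)|\ge\min\{b_y,b-b_y\}$. For the scale curve at an elliptical $F$, almost surely $\liminf_n\gamma_{n,1}(T)\ge b/2\ge\theta\gamma^*/2$.*

**Proof.** (i) By (4), adding $y$ raises by one the depth counts of the observations near level $\kappa$ that project into $S_y$, and leaves the others unchanged. Exceptions can occur only in $B^+\setminus B^-$, and have negligible probability by Proposition 2.2. The point $y$ itself ranks below the window if $y\notin K$ and above it otherwise. Therefore $\kappa^y-\kappa$ converges in law to
$$\Delta=\min\{j:\Gamma_j-\Pi_j(S_y)+\mathbf 1\{y\notin K\}\ge\iota\}.$$
The expression on the left of the inequality is nondecreasing in $j$. Now (6) gives the stated form of the limit.

In the first case, $\Delta=\mathbf 1\{\Pi_0(S_y)>W\}$. In the second, $\Delta\ge j$ means that $W=0$ and $\Pi_1,\dots,\Pi_{j-1}$ are empty. In the third, $\Delta=1$ means $\Pi_0(S_y)\ge W+2$. Also $\Delta\le-j$ means that $W=|\Pi_0|-1$, that $\Pi_{-1},\dots,\Pi_{-j+1}$ are empty, and that $\Pi_{-j}(S_y)=0$. To evaluate these probabilities, note that the law of $(\Pi_0,W)$ gives each admissible value of $W$ the weight $1/\theta$ times the ordinary Poisson law.

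(ii) If $\kappa^y\le\kappa$, the contaminated value is at least $\lambda(K^y_\kappa)$. Otherwise it is at most $\lambda(K^y_{\kappa+1})$. Apply (6) with $j=0,1$ and the Borel–Cantelli lemma. For the scale curve at an elliptical $F$, we have $b_y\to b/2$ as $|y|\to\infty$. ■

In each case $E\Delta=(\theta_y+\iota-\mathbf 1\{y\notin K\})/\theta$, and $\iota_n=1$ with limiting frequency $1-p$. So the IF in (1) is the mean of the limit law, averaged over sample sizes. At no $y\notin\partial K$ is it the limit of the sensitivity curve.

### 3.1 A lower bound for every version of the scale curve

From here on $\lambda$ is volume and $F$ is elliptical, and the constants $c$, $C$ are absolute. An affine change of coordinates preserves $\theta$ and rescales all volumes equally, so we may take $F$ spherical. Write $|B|$ for the normalized area of $B\subset\partial K$. The points of each $\Pi_j$ are then uniform, and $b_y=b|S_y|$. As $y$ ranges outside $K$, the set $S_y$ ranges over all open caps of area in $(0,1/2)$.

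The order $\sqrt{dN}$ in the next lemma is the usual one for empirical processes indexed by halfspaces. We need a one-sided form with the area prescribed.

**Lemma 3.1** *There is an absolute $c_0\in(0,1)$ with the following property. Let $N\ge d\ge2$ and $a\in[0.1,0.4]$. With probability at least $c_0$, some cap of area $a$ contains at least $Na+c_0\sqrt{dN}$ of $N$ independent uniform points on the unit sphere.*

**Proof.** Let the points be $U_i$, with sum $\Sigma$, and let $\Sigma'=\Sigma-U_1$. The angle $\varphi$ between $U_1$ and $\Sigma'$ is independent of $|\Sigma'|$, and $\sqrt{d-1}\cot\varphi$ has Student's distribution with $d-1$ degrees of freedom. Moreover,
$$\cot\angle(U_1,\Sigma)=\frac{1+|\Sigma'|\cos\varphi}{|\Sigma'|\sin\varphi}\ge\cot\varphi+\frac1{|\Sigma'|}.$$
We have $|\Sigma'|\le\sqrt{2N}$ with probability at least $1/2$. The upper $a$-quantiles of all Student distributions lie in $[0,4]$, and their densities are uniformly bounded below on $[-1,4]$. Hence $U_1$ falls in the cap of area $a$ centered at $\Sigma/|\Sigma|$ with probability at least $a+2c\sqrt{d/N}$.

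The largest count in a cap of area $a$ thus has mean at least $Na+2c\sqrt{dN}$. It changes by at most 1 when one point moves. By the bounded differences inequality, it is at least $Na+c\sqrt{dN}$ with probability at least $1-e^{-2c^2d}$. ■

**Theorem 3.2** *There are absolute constants $c,C>0$ with the following property. Let $F$ be elliptical and satisfy Condition A, with $\theta\ge Cd$, and let $0\le m\le d\theta$. There is an integer $s\le C(1+m^2/(d\theta))$, equal to 1 if $m\le c\sqrt{d\theta}$, such that every $T$ satisfying Condition B($m$) has*
$$\liminf_{n\to\infty}P\big(\gamma_{n,s}(T)\ge c\,\rho(m)\,\gamma^*\big)\ge c .$$

**Proof.** Let $s$ be the least positive integer with
$$s\,d\theta\ge32(m+1)^2/c_0^2 .\tag{7}$$
It has the stated properties, and $\sqrt{d\theta/s}\ge c\rho(m)$.

(i) *A level that the outliers can tip.* Choose an integer $j\in[1,s]$ such that $[j-1,j]$ meets $[0.2s,0.3s]$ in length at least $1/20$. In the limit model put
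$$\Xi=\Pi_{j-s}+\dots+\Pi_{j-1},\qquad N=|\Xi|,\qquad v=\Gamma_{j-1}+sp .$$
Represent $W$ as $\lfloor U|\Pi_0|\rfloor$, with $U$ uniform on $(0,1)$. By Chebyshev's inequality, uniformly in $s$,
$$\frac N{s\theta}=1+O_P(\theta^{-1/2}),\qquad\frac v{s\theta}=\frac{j-1+U}s+O_P(\theta^{-1/2}).$$
If $C$ is large, then with probability at least $1/25$,
$$s\theta/2\le N\le2s\theta,\qquad0.15\le v/N\le0.35 .\tag{8}$$

(ii) *Two caps.* Condition on $W$ and all the $|\Pi_i|$, and assume (8). The points of $\Xi$ remain independent and uniform. Set
$$a_1=\frac{v-m-1}N,\qquad a_2=\frac{v+m+1}N-c_0\sqrt{\frac dN}.$$
By (7) and (8), we have $a_1-a_2\ge\frac12c_0\sqrt{d/N}$, and both areas lie in $[0.1,0.4]$ if $C$ is large.

Averaging over rotations gives a cap $B_1$ of area $a_1$ with $\Xi(B_1)\le v-m-1$. By Lemma 3.1, with probability at least $c_0$ there is a cap $B_2$ of area $a_2$ with $\Xi(B_2)\ge v+m+1$. Thus the larger cap holds fewer points.

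Shrink $B_1$ and enlarge $B_2$ slightly, to caps $S_{y_1}$ and $S_{y_2}$ with $y_1,y_2$ in a fixed countable dense subset of $K^c$. With probability at least $c_0/25$ we then have
$$\Xi(S_{y_1})\le v-m-1,\qquad\Xi(S_{y_2})\ge v+m+1,\qquad|S_{y_1}|-|S_{y_2}|\ge\frac{c_0}4\sqrt{\frac d{s\theta}}.\tag{9}$$
Some fixed finite subset contains such a pair with probability at least $c_0/30$.

(iii) *Return to the sample.* Add $s$ copies of a point $y$ from this finite set. Let $E^y$ be the number of data outside $K^y_{\kappa+j}$, minus $(n+s)(1-p)$.

The copies of $y$ lie outside this region. By (4), with probability tending to 1, the observations brought into it are exactly those of levels $\kappa+j-s,\dots,\kappa+j-1$ that project into $S_y$. So by Proposition 2.2, jointly over the finite set,
$$E^y-(\lceil t_n\rceil-t_n)\ \Rightarrow\ v-\Xi(S_y),$$
and both sides take values in the lattice $sp+\mathbb Z$.

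Consequently, with lower limiting probability at least $c_0/30$, there is a pair satisfying the area inequality in (9) with $E^{y_1}>m$ and $E^{y_2}<-m$. Condition B($m$) then forces
$$T^{y_1}\ge\operatorname{vol}(K^{y_1}_{\kappa+j}),\qquad T^{y_2}\le\operatorname{vol}(K^{y_2}_{\kappa+j}).$$
By (6),
$$SC_{n,s}(y_1)-SC_{n,s}(y_2)\ge b\big(|S_{y_1}|-|S_{y_2}|\big)-o_P(1)\ge\frac{c_0}4\,\frac b\theta\sqrt{\frac{d\theta}s}-o_P(1).$$
Whatever value $T$ takes on the uncontaminated sample, one of the two sensitivities is at least half this large in absolute value. Since $b/\theta\ge\gamma^*$, the theorem follows. ■

### 3.2 A version attaining the bound

For a data set of size $n$, let $\Phi(k)$ be the number of data outside $K_k$ and let $V(k)=\operatorname{vol}(K_k)$. Extend both to real levels by linear interpolation. For a bandwidth $L\ge1$, let a bar denote the moving average over $[\tau-L,\tau+L]$. Define
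$$\tau^\pm=\min\{\tau:\Phi(\tau)\ge t_n\pm m\},\qquad\bar\tau=\min\{\tau:\bar\Phi(\tau)\ge t_n\},$$
$$\tau^*=\operatorname{median}\{\tau^-,\bar\tau,\tau^+\},\qquad T_{m,L}=V(\tau^*).$$
For the finitely many $n$ with $m\ge n\min\{p,1-p\}$, use the plug-in value instead. Since $\tau^-\le\tau^*\le\tau^+$, Condition B($m$) holds. For $m=0$, this statistic is the usual linearly interpolated scale curve.

**Theorem 3.3** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $F$ be elliptical and satisfy Condition A, with $\theta\ge C_\varepsilon d$, and let $0\le m\le d\theta$. There is a statistic $T$ satisfying Condition B($m$), depending on $F$ only through $d$ and $\theta$, such that for every fixed $s\ge1$*
$$\limsup_{n\to\infty}P\big(\gamma_{n,s}(T)>C_\varepsilon\,\rho(m)\,\gamma^*\big)\le\varepsilon .$$

**Proof.** Let $A\ge1$ be a constant, to be chosen in terms of $\varepsilon$. If $m\ge13A\sqrt{d\theta}$, take $L=m^2/(169A^2d\theta)$ and $T=T_{m,L}$. Otherwise take $L=1$ and $T=T_{0,1}$. Put $\eta=A\sqrt{d\theta/L}$. For $\theta\ge10^4A^2d$,
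$$1\le\eta\le\theta/100,\qquad\eta\le13A^2\rho(m).$$
The tolerance used in constructing $T$ is $13\eta L$ in the first case and 0 in the second.

(i) *Fluctuations.* Measure levels from $\kappa$, and put $\Lambda=\max\{L,s\}$. For a cap $B$, let $Z_B$ be the continuous function with $Z_B(0)=0$ and slope $\xi_{\kappa+j}(B)-\theta|B|$ on $[j,j+1]$. Write $Z$ when $B$ is the whole sphere, and let
$$\zeta=\sup_B\sup_{|\tau|\le10\Lambda}|Z_B(\tau)| .$$
Given the numbers of points, $\zeta$ is continuous in their positions, so Proposition 2.2 applies to it. Products of an interval and a cap form a class of VC dimension $O(d)$. Hence $E\zeta\le C\sqrt{d\theta\Lambda}$ in the limit model, the extra point of $\Pi_0$ contributing at most 1.

For $A$ a large enough multiple of $1/\varepsilon$, we may therefore assume, outside an event of upper limiting probability at most $\varepsilon$, that
$$\zeta\le A\sqrt{d\theta\Lambda}\le\eta\Lambda .$$

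Put $\Psi=\Phi-t_n$ and $\Psi^y=\Phi^y-t_{n+s}$. Let $\tau_0\in(0,1]$ be the first zero of $\Psi$, so that
$$\Psi(\tau)=\theta(\tau-\tau_0)+Z(\tau)-Z(\tau_0).$$
Write $a=|S_y|$, and take the caps $B^\pm$ of Lemma 2.2 with areas within $1/\theta$ of $a$. Count the observations promoted past each level, and allow $\pm s$ for the copies of $y$ and the change in $t_n$. For all $y$ and $|\tau|\le9\Lambda$, this gives
$$Z_{B^+}(\tau-s)-Z_{B^+}(\tau)-2s\ \le\ \Psi^y(\tau)-\Psi(\tau)+\theta sa\ \le\ Z_{B^-}(\tau-s)-Z_{B^-}(\tau)+2s .\tag{10}$$
In particular,
$$|\Psi^y(\tau)-\theta(\tau-\tau_0-sa)|\le6\eta\Lambda .\tag{11}$$
The bound (11) also holds for $\Psi$, with $a=0$, and for both moving averages on $|\tau|\le8\Lambda$.

(ii) *The case $s\ge L$.* Here $\Lambda=s$, and the tolerance used is at most $13\eta s$. By (11) and monotonicity, the contaminated levels $\tau^{\pm,y}$ lie within $19\eta s/\theta$ of $\tau_0+sa$. Likewise $\tau^\pm$ lie within $19\eta s/\theta$ of $\tau_0$. Therefore
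$$|\tau^{*,y}-\tau^*-sa|\le38\,\eta s/\theta .\tag{12}$$

(iii) *The case $s<L$.* Here $\Lambda=L$ and $m=13\eta L$. By the averaged form of (11), $\bar\tau^y$ lies within $6\eta L/\theta$ of $\tau_0+sa$. Then (11) gives $|\Psi^y(\bar\tau^y)|\le12\eta L<m$, so $\tau^{*,y}=\bar\tau^y$. In the same way $\tau^*=\bar\tau$.

Each $\bar Z_B$ is Lipschitz on $|\tau|\le9L$ with constant $\zeta/L\le\eta$. Averaging (10) therefore gives, on $|\tau|\le8L$,
$$|\bar\Psi^y-\bar\Psi+\theta sa|\le3\eta s,\qquad|\bar\Psi'-\theta|\le\eta .$$
Since $\bar\Psi^y(\bar\tau^y)=\bar\Psi(\bar\tau)=0$, it follows that $|\bar\tau^y-\bar\tau-sa|\le5\eta s/\theta$. So (12) holds again.

(iv) *Volumes.* Relation (6) is uniform in $y$ and extends to interpolated levels. Thus, uniformly in $y$,
$$SC_{n,s}(y)=\frac bs\big(sa-\tau^{*,y}+\tau^*\big)+o_P(1).$$
By (12) and $b/\theta\le2\gamma^*$, we conclude that $\gamma_{n,s}(T)\le76\,\eta\gamma^*+o_P(1)$. As $\eta\le13A^2\rho(m)$, the choice $C_\varepsilon=10^4A^2$ suffices. ■

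## 4 Appendix: Background on Condition A and the tools used

*Condition A.* It suffices that $f$ be positive and $C^1$, with
$$f(x)+(1+|x|)|\nabla f(x)|\le C(1+|x|)^{-d-\delta}$$
for some $\delta>0$. To see this, write $\partial H(u,t)$ as a graph over a coordinate hyperplane and differentiate twice under the integral. The integrands are dominated, locally uniformly in $(u,t)$, by $C(1+|x|)^{1-d-\delta}$, which is integrable over $\mathbb R^{d-1}$.

Under Condition A every projected density is positive, by Fatou's lemma, so the implicit function theorem makes $q$ twice continuously differentiable. Each set $\{D=\alpha\}$ lies in the boundary of a convex set and is therefore null. Thus a central region of probability exactly $p$ exists.

*Vapnik–Červonenkis bounds* [2, Sections 3 and 5]. Let a class of sets have shatter coefficients $\mathbb S(n)$. Each of
$$\sup_S\frac{F(S)-F_n(S)}{\sqrt{F(S)}}\qquad\text{and}\qquad\sup_S\frac{F_n(S)-F(S)}{\sqrt{F_n(S)}}$$
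exceeds $\epsilon$ with probability at most $4\,\mathbb S(2n)e^{-n\epsilon^2/4}$. Taking $\epsilon=\ell/\sqrt n$ gives (3). The Poisson case follows by conditioning on the total count, which is overwhelmingly $n+O(\ell\sqrt n)$. For a class of VC dimension $v$ one also has $E\sup_S|F_n(S)-F(S)|\le C\sqrt{v/n}$, with $C$ absolute.

*Bounded differences* [2, Section 3]. If a function of $N$ independent variables changes by at most 1 when one variable changes, it falls $t$ or more below its mean with probability at most $e^{-2t^2/N}$.

*Renewal theorem* [8, Chapter XIII]. For a random walk with aperiodic nonnegative integer steps of mean $\theta$, the expected number of visits to $r$ tends to $1/\theta$ as $r\to\infty$. Consequently, a prescribed finite block of steps around the first passage over a distant level, together with a prescribed admissible overshoot, has limiting probability $1/\theta$ times the product of the step probabilities. This is the form used in Proposition 2.2.
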